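# Exact Auxiliary-Function Formulations of Integro and Fractional PDEs for Quantum Physics-Informed Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auxiliary functions allow a physics-informed network, classical or quantum, to solve an integro-differential equation without quadrature. Exact formulations of this kind are known only for special kernels, and fractional operators are commonly thought to require an extra variable or infinitely many auxiliary functions. This work shows that, in two or more independent variables, every linear nonlocal operator has a finite formulation. For each finite $r$ we construct a local least-squares functional, with $C^r$ coefficients and five auxiliary functions, whose minimum over those functions equals the squared nonlocal residual exactly. With bounded measurable coefficients, first-order derivatives suffice for every operator that is compact on $H^1$, including Caputo derivatives of order below one. We also prove three limits. For fractional operators no such formulation exists in one variable, none exists with $C^\infty$ coefficients, and the order of differentiation must grow linearly with $r$, as it does in our construction. As an application, we obtain quadrature-free quantum physics-informed formulations of general nonlinear integro-differential and fractional integro-partial differential equations.

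## 1. Introduction

Variational quantum circuits produce trigonometric functions of their inputs, which makes them natural trial solutions for differential equations. Physics-informed neural networks (PINNs) [1] train such trial solutions by minimizing a residual at collocation points. For a differential equation, this requires only the network and its derivatives at one point at a time.

Integro-differential equations (IDEs) and fractional integro-partial differential equations (FIPDEs) lack this locality. One remedy is quadrature [2]. Another is to add outputs that represent the integrals and are tied to the solution by local equations [3]. Gupta and Behera [4] recently developed quantum versions of both, the numerical-quadrature QPINN (N-QPINN) and the auxiliary-function QPINN (A-QPINN). Their auxiliary equations come from differentiating special kernels. They exclude fractional operators, on the grounds that no finite set of local relations can describe them.

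This leaves open which nonlocal equations have an exact local formulation with finitely many auxiliary functions of the original variables. In this work we show that all the model equations of [4] do, provided there are at least two variables, with time counted as one. We give two constructions:

1. **Frequency multiplexing.** Each Fourier mode of the trial solution is moved to its own carrier frequency. This uses five auxiliary functions and gives coefficients of any finite smoothness.
2. **Spatial multiplexing.** Different scales of the trial solution are read on interlaced sets. This uses only first derivatives and gives bounded measurable coefficients.

The main contributions are as follows:

- We represent the squared residual of an arbitrary linear nonlocal operator exactly by a local functional (Theorems 4.4 and 4.6).
- We prove that smooth formulations, even nonlinear ones, force the kernel to satisfy a linear differential equation (Theorem 5.2). For fractional operators this determines the optimal order of differentiation up to a constant factor (Corollary 5.4).
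- We prove that two variables are necessary (Theorem 5.3).
- We obtain A-QPINN losses for FIPDEs that reduce exactly to the N-QPINN loss without quadrature error (Theorem 6.1).

Section 2 states the problem and Section 3 reviews earlier work. Section 4 contains the constructions, Section 5 their limits, and Section 6 the application to QPINNs.

**Notation.** The circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ carries normalized measure. For $U:\mathbb T^d\to\mathbb R^p$ put
$$\langle n\rangle=1+|n|_\infty,\qquad \|U\|_r=\sum_{n\in\mathbb Z^d}\sum_{c=1}^p\langle n\rangle^r|\widehat U_c(n)|.$$
The corresponding space $\mathcal B^r$ satisfies $C^\infty\subset\mathcal B^r\subset C^r$, and it is a Banach algebra when $p=1$. An unmarked norm is a Hilbert or operator norm. We write $j^NU$ for the derivatives of $U$ of order at most $N$.

## 2. Problem Statement

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, rescaled so that $\overline\Omega\subset(-\pi,\pi)^d$. We regard it as a subset of $\mathbb T^d$. Trial and auxiliary functions are periodic, and auxiliary residuals are collocated on the whole box.

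### 2.1 Model Problem: General Nonlinear IDE or FIPDE

The scalar, coupled and fractional models of [4] have the form
$$\mathscr Lu+K[u]=f,\qquad K[u]=\sum_jD_t^{\alpha_j}u+\sum_k\mathcal I_t^{\beta_k}u-\mathcal K\,\mathcal N(u),\tag{1}$$
with initial and boundary conditions. Here $u$ may be vector-valued, $\mathscr L$ is a linear differential operator with bounded coefficients, $\mathcal N$ is smooth, and $f\in L^2(\Omega)$. We allow any bounded linear operator $\mathcal K$ between $L^2$ spaces on $\Omega$, which covers Fredholm, Volterra and reaction terms. When fractional terms occur, $\Omega=\Omega'\times(0,T)$ and
$$\mathcal I_t^\beta u=\frac1{\Gamma(\beta)}\int_0^t(t-s)^{\beta-1}u(\cdot,s)\,ds,\qquad D_t^\alpha u=\mathcal I_t^{1-\alpha}\partial_tu,\qquad 0<\alpha,\beta<1.$$

### 2.2 Local Losses

A *local loss* of order $N\ge1$ with $m$ auxiliary functions $v=(v_1,\dots,v_m)$ is a functional
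$$\mathcal L(U,v)=\int_{\mathbb T^d}\big|F(x,j^NU(x),j^Nv(x))\big|^2dx,$$
where $F$ has finitely many components. It is *linear* if $F$ is linear in $(j^NU,j^Nv)$ with bounded measurable coefficients. Infima are taken over smooth functions.

Given a linear map $\mathcal A$ into a real Hilbert space $\mathcal H$, we seek a linear local loss such that
$$\inf_v\mathcal L(U,v)=\|\mathcal AU\|^2\qquad\text{for every smooth }U.\tag{2}$$
The basic example is $U=(u,w)$ and $\mathcal AU=(w-D_t^\alpha u)|_\Omega$.

## 3. Background and Related Works

### 3.1 Localization of Nonlocal Operators

If a kernel solves a differential equation, differentiation removes the integral. For example, $w=\int_0^xe^{t-x}u(t)\,dt$ satisfies $w'+w=u$ and $w(0)=0$. This is the mechanism of [3, 4].

For other kernels there are three main approaches. Extension problems, such as that of Caffarelli and Silvestre [5], are exact but add a variable. Sums of exponentials [6] use a number of auxiliary states that grows with the accuracy, and they also appear in recent quantum algorithms for Volterra equations [7]. A finite rational realization cannot reproduce a fractional law exactly [8].

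The third approach, homogenization, is the closest to this work. Tartar [9] obtained memory terms as limits of local equations. Camar-Eddine and Seppecher [10, 11] obtained very general nonlocal quadratic energies as limits of local energies in three dimensions. These are statements about sequences of functionals. To our knowledge, exact representation of a general operator by a single local functional is new.

### 3.2 Origins of the Methods

Encoding multivariate functions by univariate ones goes back to Kolmogorov [12], and smoothness obstructions to Vitushkin and Henkin [13]. Correcting errors at ever higher frequencies is an idea of Nash [14]. Our obstruction uses Ore's elimination argument [15]; see Gromov [16, §2.3.8] for related ideas on underdetermined systems. That fractional equations leave finite jets unconstrained is a phenomenon found by Dipierro, Savin and Valdinoci [17].

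### 3.3 Quantum Neural Networks

The QNN of [4] rotates qubit $i$ through an angle $\boldsymbol a_i\cdot x+b_i$, applies layers of rotations and CNOT rings, and combines the Pauli-$Z$ expectations linearly. Set the variational angles to zero and let the number of layers be the order of the CNOT ring as a permutation. The expectations are then $\cos(\boldsymbol a_i\cdot x+b_i)$. Hence a multi-output QNN with $(2\nu+1)^d$ qubits realizes any finite family of trigonometric polynomials of degree at most $\nu$ in each variable. We use no other property of the QNN.

## 4. Localization Capabilities of Auxiliary Functions

Throughout this section $d\ge2$. Put
$$\Delta_1=\sum_{l\ne1}\partial_l^2,\qquad \Delta_2=\sum_{l\ne2}\partial_l^2,\qquad \Delta_3=(\partial_1-\partial_2)^2+\sum_{l\ge3}\partial_l^2 .$$
Let $\mathsf E_1,\mathsf E_2,\mathsf E_3$ be the orthogonal projections onto functions of $x_1$, of $x_2$ and of $x_1+x_2$. We identify their ranges with $L^2(\mathbb T)$. The symbol $\omega_i(n)$ of $-\Delta_i$ is a nonnegative integer, and it vanishes exactly at the frequencies kept by $\mathsf E_i$. Therefore $\mathsf E_i$ and
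$$G_i=(\mathsf E_i-\Delta_i)^{-1}$$
are contractions on $L^2$ and on every $\mathcal B^r$. Moreover,
$$\min_v\|z-\Delta_iv\|^2=\|\mathsf E_iz\|^2,\quad\text{attained at }v=-G_iz.\tag{3}$$
A local loss can thus average over parallel hyperplanes. We first show that two families of weighted averages determine a smooth function stably.

### 4.1 Frequency Multiplexing

List the pairs $(n_j,c_j)\in\mathbb Z^d\times\{1,\dots,p\}$, $j\ge1$, by nondecreasing $|n_j|_\infty$. Let $i(j)\in\{1,2\}$ index the smaller, in absolute value, of the first two coordinates of $n_j$. Then
$$|n_j|_\infty\le j,\qquad \langle n_j\rangle\asymp j^{1/d},\qquad 1+\omega_{i(j)}(n_j)\asymp j^{2/d}.$$
For positive integers $q$ and $L$, set $M=2dq$ and define
$$\mathbf a_i(x)=2\sum_{j:\,i(j)=i}j^{-q}\cos(Lj^2x_i-n_j\cdot x)\,\mathbf e_{c_j},\qquad R_iU=\mathsf E_i\big(\mathbf a_i\cdot(1-\Delta_i)^MU\big)$$
for $i=1,2$. Here $\mathbf e_c$ is the $c$-th basis vector of $\mathbb R^p$. Note that $\mathbf a_i\in\mathcal B^r$ when $q>2r+1$.

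**Proposition 4.1.** *Let $\rho\ge1$ and $q\ge2\rho+1$. If $L$ is large enough, every smooth $U$ satisfies*
$$\|U\|_M\le C\big(\|R_1U\|_{H^{-\rho}(\mathbb T)}+\|R_2U\|_{H^{-\rho}(\mathbb T)}\big).$$

*Proof.* Put $\gamma_j=j^{-q}(1+\omega_{i(j)}(n_j))^M$, so that $\gamma_j\asymp j^{3q}$ with constants independent of $L$. Fix $j$ and let $i=i(j)$. Since $\omega_i$ is even and does not depend on the $i$-th coordinate,
$$\widehat{R_iU}(Lj^2)=\sum_{l:\,i(l)=i}\ \sum_\pm\gamma_l\,\widehat U_{c_l}\big(\pm n_l+L(j^2\mp l^2)e_i\big).$$
The term with $l=j$ and the upper sign is $\gamma_j\widehat U_{c_j}(n_j)$. In every other term $|j^2\mp l^2|\ge l$, so the frequency has sup norm at least $(L-1)l$. The absolute values of these other terms sum to at most
$$2\sum_l\gamma_l\big((L-1)l\big)^{-M}\|U\|_M\le C(L-1)^{-M}\|U\|_M .$$
The series converges because $M\ge4q$.

Multiply by $\langle n_j\rangle^M/\gamma_j\asymp j^{-q}$ and sum over $j$. With $C$ independent of $L$, this gives
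$$\|U\|_M\le C\sum_jj^{-q}\big|\widehat{R_{i(j)}U}(Lj^2)\big|+C(L-1)^{-M}\|U\|_M .$$
Since $\|U\|_M$ is finite, the last term can be absorbed when $L$ is large. The Cauchy–Schwarz inequality finishes the proof, because $\sum_jj^{-2q+4\rho}<\infty$. ∎

**Corollary 4.2.** *Let $p=1$. Every real distribution of order at most $M$ on $\mathbb T^d$ can be written as*
$$(1-\Delta_1)^M\big(\mathbf a_1(x)\lambda_1(x_1)\big)+(1-\Delta_2)^M\big(\mathbf a_2(x)\lambda_2(x_2)\big),\qquad\lambda_1,\lambda_2\in H^\rho(\mathbb T).$$

*Proof.* By Proposition 4.1, the distribution is a bounded functional of $(R_1U,R_2U)\in H^{-\rho}(\mathbb T)^2$. Extend it by the Hahn–Banach theorem. ∎

Auxiliary equations enter a loss only as penalties, so a minimizer may violate them slightly. The next lemma will compensate for this exactly. Let $X$ be $\mathcal B^r(\mathbb T)$ or $L^\infty(\mathbb T)$. Let $\mathfrak X$ be the Banach algebra of operators that preserve real functions and are bounded on both $X$ and $L^2(\mathbb T)$, normed by the larger of the two operator norms.

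**Lemma 4.3.** *Suppose that $T\mapsto O(T)$ maps the ball $\|T\|\le2$ of $\mathfrak X$ to nonnegative self-adjoint elements of $\mathfrak X$, and that*
$$\|O(T)\|\le\tfrac14,\qquad\|O(T)-O(T')\|\le\tfrac14\|T-T'\|.$$
*Then the ball contains a positive self-adjoint $T$, invertible in $\mathfrak X$, with $T^2=I+O(T)$.*

*Proof.* On $\|O\|\le1/4$, the binomial series for $(I+O)^{1/2}$ has norm at most $2$ and Lipschitz constant at most $\frac12(3/4)^{-1/2}<1$. Hence $T\mapsto(I+O(T))^{1/2}$ is a contraction of the ball. The series for $(I+O)^{-1/2}$ inverts its fixed point. ∎

**Theorem 4.4 (Exact localization).** *Let $d\ge2$, $r\ge2$ and $s\ge0$ be integers. Let $\mathcal A:C^\infty(\mathbb T^d;\mathbb R^p)\to\mathcal H$ be any linear map with $\|\mathcal AU\|\le C\|U\|_{C^s}$. Take $q=4r+7+s$ and $L$ large. There are $\Theta>0$ and $k_1,k_2\in\mathcal B^r$ such that*
$$\mathcal L=\sum_{i=1}^2\Big(\big\|\Theta\,\mathbf a_i\cdot(1-\Delta_i)^MU-g_i-\Delta_iv_i\big\|^2+\|\Delta_ig_i\|^2\Big)+\big\|k_1g_1+k_2g_2-\Delta_3v_3\big\|^2\tag{4}$$
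*satisfies, for every smooth $U$,*
$$\min_{g_1,g_2,v_1,v_2,v_3\in C^2}\mathcal L=\|\mathcal AU\|^2 .$$
*There is a minimizer whose $\mathcal B^r$ norm is at most $C\|U\|_{2M+r}$. In particular, (2) holds with five auxiliary functions, $C^r$ coefficients and order $4d(4r+7+s)$.*

*Proof.* **Step 1: factorization through univariate functions.** Put $\rho=2r+3$. By Proposition 4.1 and $M\ge s$, there is a bounded operator $\mathsf B:H^{-\rho}(\mathbb T)^2\to\mathcal H$ with $\mathcal AU=\mathsf B(R_1U,R_2U)$.

Restrict $\mathsf B$ to $L^2(\mathbb T)^2$ and let $|\mathsf B|=(\mathsf B^*\mathsf B)^{1/2}$. This operator is self-adjoint and satisfies $\||\mathsf B|z\|=\|\mathsf Bz\|\le C\|z\|_{H^{-\rho}}$. Its Fourier matrix entries at frequencies $(k,l)$ are therefore $O(\max(\langle k\rangle,\langle l\rangle)^{-\rho})$. Compose $|\mathsf B|$ with the isometry
$$(h_1,h_2)\mapsto h_1(4\tau)+\sqrt2\cos\tau\;h_2(4\tau)$$
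from $L^2(\mathbb T)^2$ into $L^2(\mathbb T)$, and divide by $\Theta$. Write $F_i=\Theta\,\mathbf a_i\cdot(1-\Delta_i)^MU$. We obtain real kernels $\kappa_1^0,\kappa_2^0$ such that
$$y_0(\tau)=\sum_{i=1}^2\int\kappa_i^0(\tau,t)\,\mathsf E_iF_i(t)\,dt\qquad\text{satisfies}\qquad\|y_0\|=\|\mathcal AU\|.$$
Since $\rho>2r+2$, we can choose $\Theta$ so large that
$$\sum_{i,k,l}\langle k\rangle^r\langle l\rangle^r\big|\widehat{\kappa_i^0}(k,l)\big|\le\tfrac14 .$$

Take $X=\mathcal B^r(\mathbb T)$. For $T\in\mathfrak X$, let $\kappa_i=T\kappa_i^0$, with $T$ acting in $\tau$, and set
$$k_i(x)=\kappa_i(x_1+x_2,x_i).$$
Expanding $\kappa_i^0$ in its second variable gives
$$\|k_1\|_r+\|k_2\|_r\le\tfrac14\|T\|.\tag{5}$$

**Step 2: minimization.** By (3), minimizing (4) over $v_1,v_2,v_3$ leaves
$$\sum_{i=1}^2\big(\|\mathsf E_i(F_i-g_i)\|^2+\|\Delta_ig_i\|^2\big)+\|\mathsf E_3(k_1g_1+k_2g_2)\|^2 .$$
Substitute $g_i=\mathsf E_iF_i+G_ih_i$. The first sum becomes $\|h\|^2$. Each pair $(x_1+x_2,x_i)$ is uniformly distributed on $\mathbb T^2$, so the last term becomes $\|Ty_0+Wh\|^2$, where
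$$Wh=\mathsf E_3(k_1G_1h_1+k_2G_2h_2).$$
The minimum over $h\in L^2(\mathbb T^d)^2$ is
$$\big\langle(I+WW^*)^{-1}Ty_0,Ty_0\big\rangle,\quad\text{attained at }h=-W^*(I+WW^*)^{-1}Ty_0.\tag{6}$$

**Step 3: compensation.** Put $O(T)=WW^*=\sum_i\mathsf E_3k_iG_i^2k_i$, acting on functions of $x_1+x_2$. The $k_i$ depend linearly on $T$, so (5) gives the hypotheses of Lemma 4.3. Choose $T$ with $T^2=I+WW^*$. This choice does not depend on $U$, and it makes the minimum in (6) equal to $\|y_0\|^2=\|\mathcal AU\|^2$.

Finally, $\|F_i\|_r\le C\|U\|_{2M+r}$, and the operators that give the minimizer in (3) and (6) are all bounded on $\mathcal B^r$. This proves the bound on the minimizer and shows that it lies in $C^2$. ∎

### 4.2 Spatial Multiplexing

We now lower the order to one. A *grid of generation $n\ge2$* is a product tiling of $\mathbb T^d$ by cubes, each a union of $2^d$ dyadic cubes of generation $n$. There are $2^d$ such grids. Write $JU=(U,\nabla U)$.

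**Lemma 4.5.** *Let $\mathcal Q_k$, $k\ge1$, be grids of arbitrary generations $n_k$. There is a partition of $\mathbb T$ into Borel sets $Y_k$, each meeting every interval in positive measure, with the following property. Put $\Sigma_k=\{x_1\in Y_k\}\cup\{x_2\in Y_k\}$. For $Q\in\mathcal Q_k$ of side $h$ and smooth $u$, let $u_Q$ be the mean of $u$ over $Q\cap\{x_1,x_2\in Y_k\}$. Then*
$$\int_Q|u-u_Q|\le C_d4^kh\int_{Q\cap\Sigma_k}|\nabla u|,\qquad |Q|\,|u_Q|\le C_d4^k\int_{Q\cap\Sigma_k}|u|.$$

*Proof.* Enumerate the pairs $(k,m)$ with $k\ge1$ and $m\ge0$. Give each pair a block of $k+\lceil m/3\rceil+3$ binary digit positions, placed after position $n_k+m$ and after all earlier blocks. The events that a block consists of zeros are independent, and their probabilities sum to $1/2$. Put a point in $Y_k$ if its last zero block has first index $k$. Put the remaining points in $Y_1$.

Conditioning on the first $n_k+m$ digits affects neither block $(k,m)$ nor any later block. So in every dyadic interval of generation $n_k+m$, the set $Y_k$ has density at least
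$$\theta_m=2^{-k-m/3-5}.$$
Taking $m=0$ proves the second inequality.

Let $R\subset Q$ be a dyadic cube of generation $n_k+m$, with side $h_m\le2^{-m}h$. Let $\widehat R$ be its parent, taken to be $Q$ when $m=0$. Define $u_R$ and $u_{\widehat R}$ in the same way as $u_Q$.

Choose independent uniform points in the two averaging sets, and join them by changing one coordinate at a time. At least one of $x_1,x_2$ stays in $Y_k$, so the path lies in $\widehat R\cap\Sigma_k$. On each segment, the fixed coordinates have joint density at most $C\theta_m^{-2}h_m^{1-d}$. Hence
$$|R|\,|u_R-u_{\widehat R}|\le C\theta_m^{-2}h_m\int_{\widehat R\cap\Sigma_k}|\nabla u|\le C4^k2^{-m/3}h\int_{\widehat R\cap\Sigma_k}|\nabla u|.$$
Sum over $R$ and $m$. The step functions $\sum_Ru_R\mathbf 1_R$ converge uniformly to $u$, which gives the first inequality. ∎

**Theorem 4.6 (First-order localization).** *Let $d\ge2$ and let $\mathcal A:H^1(\mathbb T^d;\mathbb R^p)\to\mathcal H$ be a compact linear operator. Then (2) holds, for all $U\in H^1$, with a linear local loss of order one and $3d-2$ auxiliary functions.*

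*Proof.* We may take $\mathcal H$ separable and infinite-dimensional.

**Step 1: expansion in local functionals.** Write $\mathcal A=BJ$ with $B$ compact on $L^2$. Let $\varphi_Q$ be the product tent function of $Q$, equal to $1$ at its center. The tents of all grids of generation $n$ form a partition of unity. The operators
$$\mathsf M_nz=\sum_Q\varphi_Q\frac{\int\varphi_Qz}{\int\varphi_Q}$$
are self-adjoint contractions converging strongly to $I$. Hence $B'(I-\mathsf M_n)\to0$ in norm for every compact $B'$.

Set $B_1=B$ and $B_{j+1}=B_j(I-\mathsf M_{n(j)})$. By choosing $n(j)$ large we make $\|B_j\|$ decay as fast as we like, and $B=\sum_jB_j\mathsf M_{n(j)}$. Split each term according to the grid and the component of $JU$, and number the pieces by $k$. We obtain grids $\mathcal Q_k$ and vectors $y_a\in\mathcal H$, indexed by $a=(k,Q)$ with $Q\in\mathcal Q_k$, such that
$$\mathcal AU=\sum_a\ell_a(U)y_a,\qquad\sum_{Q\in\mathcal Q_k}|Q|\langle y_{(k,Q)},c\rangle^2\le C64^{-k}\|c\|^2\quad(c\in\mathcal H).\tag{7}$$
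Here $\ell_a(U)$ is the integral of one component of $JU$ against $\varphi_Q$. The inequality holds because $\langle y_a,c\rangle$ is a weighted mean over $Q$ of a component of $B_j^*c$.

**Step 2: reading the functionals on disjoint sets.** Apply Lemma 4.5 to these grids. Since $\int\varphi_Q\partial_lu=-\int(\partial_l\varphi_Q)(u-u_Q)$, it gives
$$|\ell_a(U)|\le C4^k\int_{Q\cap\Sigma_k}|JU|,$$
first for smooth $U$ and then for all $U\in H^1$.

For each $i\in\{1,2\}$, the sets $S_{a,i}=Q\cap\{x_i\in Y_k\}$ partition $\mathbb T^d$. Applying the Hahn–Banach theorem for each $a$ gives bounded measurable $\mathbf b_1,\mathbf b_2$ with
$$\sum_{i=1}^2\int_{S_{a,i}}\mathbf b_i\cdot JU=4^{-k}\ell_a(U).$$
Put $F_i=\Theta\,\mathbf b_i\cdot JU$, $\eta_a=4^ky_a/\Theta$ and $\mu_a=|S_{a,1}|+|S_{a,2}|$. By (7), for large $\Theta$ we have
$$S:=\sum_a\mu_a\,\eta_a\otimes\eta_a\le\tfrac12I .$$
Let $\zeta_a=(I-S)^{-1/2}\eta_a$. Using Gram–Schmidt, identify $\mathcal H$ with $L^2(\mathbb T)$ so that every $\zeta_a$ is a trigonometric polynomial.

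**Step 3: the loss.** Write $x=(x_1,x')$ and $S_{a,2}=I_a\times Z_a$. Choose disjoint sets $X_a\subset I_a$ of positive measure, by intersecting each $I_a$ with a different $Y_n$. For $x_1\in X_a$ put
$$\kappa(x)=\delta_a\xi_a(x_2),\qquad\beta(x)=\delta_a\mathbf 1_{Z_a}(x')/|Z_a|,$$
and put $\kappa=\beta=0$ elsewhere. The numbers $\delta_a>0$ and the bounded functions $\xi_a$ will be chosen in Step 5, so that $\kappa$ and $\beta$ are bounded.

For $x_i\in Y_k$ and $l\ne i$, let $\varrho_{il}(x)$ be the distance from $x_l$ to the division points of $\mathcal Q_k$ in direction $l$. It is bounded and $1$-Lipschitz in $x_l$. Let $\chi$ be the indicator that $x_1$ and $x_2$ lie in the same $Y_k$. Define
$$r_1=F_1-\sum_{l\ne1}\partial_l(\varrho_{1l}v_{1l}),\qquad r_2=F_2-\sum_{l\ne2}\partial_l(\varrho_{2l}v_{2l})-\beta g,\qquad r_3=\kappa g-\sum_{l\ne2}\partial_lv_{3l},$$
$$\mathcal L=\int(1-\chi)(r_1^2+r_2^2)+\frac\chi2(r_1+r_2)^2+r_3^2+|\nabla_{x'}g|^2 .$$
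This is a first-order linear local loss with $3(d-1)+1$ auxiliary functions.

**Step 4: duality.** The distance from a vector to a subspace of a Hilbert space is its largest pairing with a unit vector orthogonal to that subspace. Thus
$$(\inf\mathcal L)^{1/2}=\sup\int(F_1\lambda_1+F_2\lambda_2).$$
The supremum is over $(\lambda_1,\lambda_2,\nu,\sigma)$ in the unit ball of $L^2$ that satisfy $\lambda_1=\lambda_2$ where $\chi=1$ and annihilate all auxiliary terms in $(r_1,r_2,r_3,\nabla_{x'}g)$.

Orthogonality to the terms in $v_{il}$, for $i=1,2$, says exactly that $\lambda_i$ depends only on $x_i$ on each $S_{a,i}$. The condition on $\{\chi=1\}$ then makes $\lambda_1$ on $S_{a,1}$ and $\lambda_2$ on $S_{a,2}$ equal to one constant $t_a$. The terms in $v_{3l}$ give $\nu=\nu(x_2)$. The terms in $g$ give
$$\operatorname{div}_{x'}\sigma=z:=\kappa\nu-\beta\lambda_2 .$$
This equation is solvable exactly when $\mathsf E_1z=0$, that is, when $t_a=\langle\xi_a,\nu\rangle$ for all $a$. The least value of $\|\sigma\|^2$ is then
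$$\langle G_1z,z\rangle=\langle O\nu,\nu\rangle,\qquad O=\sum_a\delta_a^2\,\xi_aC_a\xi_a .$$
Here $\xi_a$ acts by multiplication, $C_a=|X_a|V_a^*G_1V_a$, and $V_ah(x')=h(x_2)-(\int h)\mathbf 1_{Z_a}(x')/|Z_a|$. Each $C_a$ is nonnegative and bounded on both $L^2$ and $L^\infty$, since $G_1$ is convolution in $x'$ with an integrable function.

**Step 5: compensation.** Take $X=L^\infty(\mathbb T)$ and $\xi_a=T\zeta_a$. Choose the $\delta_a$ so small that
$$\delta_a\big(\|\zeta_a\|_\infty+|Z_a|^{-1}\big)\le1,\qquad\sum_a\delta_a^2\|\zeta_a\|_\infty^2\|C_a\|_{\mathfrak X}\le\tfrac1{16}.$$
Lemma 4.3 gives $T$ with $T^2=I+O$. Substitute $c=(I-S)^{-1/2}T\nu$, which ranges over all of $\mathcal H$. Then $t_a=\langle\eta_a,c\rangle$, and the least squared norm of the corresponding dual vector is
$$\sum_a\mu_at_a^2+\|\nu\|^2+\langle O\nu,\nu\rangle=\langle Sc,c\rangle+\|T\nu\|^2=\|c\|^2 .$$
Its pairing with $(F_1,F_2)$ is $\sum_a\ell_a(U)\langle y_a,c\rangle=\langle\mathcal AU,c\rangle$. The supremum is therefore $\|\mathcal AU\|$. ∎

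**Corollary 4.7.** *For $d\ge2$ and $0<s<1$, there is a first-order linear local loss with $3d-2$ auxiliary functions such that*
$$\int_\Omega\int_\Omega\frac{|u(x)-u(y)|^2}{|x-y|^{d+2s}}\,dx\,dy=\inf_v\mathcal L(u,v)\qquad\text{for all }u\in H^1(\mathbb T^d).$$

*Proof.* The embedding $H^1\subset H^s$ is compact. Apply Theorem 4.6 to $\mathcal Au=(u(x)-u(y))|x-y|^{-d/2-s}$. ∎

**Remark 4.8.** Like the Caffarelli–Silvestre extension, Corollary 4.7 expresses a fractional energy as an infimum of local energies. It needs no extra variable, at the price of rough and degenerate coefficients. We do not claim that the infimum in Theorem 4.6 is attained.

## 5. Limits of Localization

Let $K:C_c^\infty(\Omega)\to C^\infty(\Omega)\cap L^2(\Omega)$ be linear. We call a local loss $\mathcal L(u,w,v)$ *faithful to $K$* if, for every $u\in C_c^\infty(\Omega)$,
$$\inf_{w,v}\mathcal L(u,w,v)=0\qquad\text{and}\qquad\|w-Ku\|_{L^2(\Omega)}^2\le C\mathcal L(u,w,v)\ \text{ for all smooth }w,v .$$
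This is much weaker than (2). The function $w$ is not counted among the $m$ auxiliary functions.

**Lemma 5.1.** *There is an integer $C_1=C_1(d,m)\ge1$ with the following property. Let $P=(P_w,P_v)$ be a matrix of differential operators with $1+m$ columns and order at most $N$. Suppose its coefficients are $C^r$ on an open set, where $3C_1N\le r\le\infty$. Then, on a smaller nonempty open set, one of the following holds:*

*(a) there is a row $Y$ such that $YP_v=0$ and $YP_w$ is nonzero at every point;*

*(b) there is a column $(S,V)$ such that $S\ne0$ and $P_wS+P_vV=0$.*

*The entries of $Y,S,V$ are differential operators of order at most $C_1N$ with $C^{r-C_1N}$ coefficients.*

*Proof.* By shrinking the open set, we may assume that each operator we meet is either zero or has a principal symbol that is a nonzero polynomial at every point. A product of nonzero operators is then nonzero.

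Let $a\ne0$ and $b$ have order at most $N$. Consider the equation $yb=y'a$ for operators $y,y'$ of order at most $N'=2dN$. It is a pointwise linear system in their coefficients, with $2\binom{N'+d}d$ unknowns. The number of equations is at most
$$\binom{N'+N+d}d\le\Big(1+\frac1{2d}\Big)^d\binom{N'+d}d<2\binom{N'+d}d .$$
Near a point of maximal rank, Cramer's rule gives a nonzero solution as smooth as the entries of the system. Necessarily $y\ne0$. By taking formal adjoints, we can likewise solve $az'+bz=0$ with $z\ne0$.

We induct on $m$. For $m=0$, a nonzero entry of $P_w$ gives (a), and $P_w=0$ gives (b). For $m\ge1$, discard the last column if it is zero. Otherwise let $a\ne0$ be its entry in the first row, after reordering the rows $P_i$.

For each $i>1$, choose $y_i\ne0$ and $y_i'$ so that $P_i'=y_iP_i-y_i'P_1$ has last entry zero. Apply the induction hypothesis to $P'$ without its last column. Alternative (a) for $P'$ gives (a) for $P$.

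Suppose instead that a column $\Xi$ gives (b) for $P'$. Put $b=P_1(\Xi,0)$ and solve $az'+bz=0$ with $z\ne0$. The column $(\Xi z,z')$ has nonzero first entry. It is annihilated by $P_1$ and by every $y_iP_i$, hence by every $P_i$.

Each step multiplies orders by a factor depending only on $d$. It differentiates coefficients a number of times at most proportional to those orders. This gives $C_1$. ∎

**Theorem 5.2 (Smoothness obstruction).** *Let $\mathcal L$ be faithful to $K$, with order $N$ and $m$ auxiliary functions, and let $\Omega_0\subset\Omega$ be open. Assume one of the following:*

*(i) $\mathcal L$ is linear, with $C^r$ coefficients on $\Omega_0$ for some $r\ge3C_1N$;*

*(ii) $F$ is $C^\infty$ over $\Omega_0$, possibly nonlinear, and for each $u\in C_c^\infty(\Omega)$ some smooth $(w,v)$ has zero loss.*

*Then, for a dense set of points $x_0\in\Omega_0$, there are constant-coefficient differential operators $A\ne0$ and $B$ such that*
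$$A(Ku)(x_0)=Bu(x_0)\qquad\text{for all }u\in C_c^\infty(\Omega).\tag{8}$$

*Proof.* (i) Write $F=P_uu+P_ww+P_vv$ and apply Lemma 5.1 in any open subset of $\Omega_0$.

In case (b), choose a test function $\psi$ with $S\psi\ne0$. The triple $(0,S\psi,V\psi)$ is of class $C^N$ and has zero loss. Its mollifications contradict faithfulness.

So (a) holds. Given $u$, take $(w_n,v_n)$ with loss tending to zero. Then $w_n\to Ku$ in $L^2(\Omega)$. Applying $Y$ to the residual and passing to the limit in distributions gives $YP_wKu=-YP_uu$ on the smaller open set. This is (8) at each of its points.

(ii) Suppose that no relation (8) holds at $x_0$, and put $N_1=(C_1+1)N$. The map $u\mapsto j^{N_1}(u,Ku)(x_0)$ is then onto. It is therefore bijective on some finite-dimensional space $\mathcal V$ of test functions, and it remains bijective at all points of a neighborhood $\Omega_1\subset\Omega_0$ of $x_0$.

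For $u\in\mathcal V$, take a smooth $(w,v)$ with zero loss, so that $w=Ku$ on $\Omega$. Apply Lemma 5.1 on $\Omega_1$ to the linearization of $F$ at this solution. In case (b), the triple $(u,w+\epsilon S\psi,v+\epsilon V\psi)$ has loss $O(\epsilon^4)$ and squared error $\epsilon^2\|S\psi\|^2$, which is impossible. So (a) holds on a nonempty open set $\Omega_u\subset\Omega_1$.

Work on the space of $N_1$-jets of $(u,w,v)$, including the base point. Let $\mathbf F$ list the total derivatives of $F$ up to order $C_1N$, and let $\pi$ be the projection that forgets $v$. Call a zero of $\mathbf F$ *critical* if $\pi$ is not onto when restricted to $\ker d\mathbf F$. At the jet of our solution over any $x\in\Omega_u$, alternative (a) gives a nonzero linear combination of the components of $d\mathbf F$ that involves no $v$-direction. That jet is thus critical.

Suppose $d\mathbf F$ has rank $k$ at a critical zero. Nearby, $k$ independent components of $\mathbf F$ define a manifold containing all zeros. Every nearby critical zero of rank $k$ is a critical point of $\pi$ on this manifold. By Sard's theorem and a countable covering, $\pi$ maps the critical zeros into a null set.

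The map $(x,u)\mapsto(x,j^{N_1}(u,Ku)(x))$ is a diffeomorphism of $\Omega_1\times\mathcal V$ onto an open set. By Fubini's theorem, $\Omega_u$ is null for almost every $u\in\mathcal V$. This is a contradiction. ∎

**Theorem 5.3 (One variable).** *Let $d=1$. Suppose a linear local loss of order $N$ with $m$ auxiliary functions is faithful to $K$. For every compact interval $I\subset\Omega$, the map $u\mapsto(Ku)|_I$ on $C_c^\infty(\Omega\setminus I)$ has rank at most $2N(m+1)$.*

*Proof.* Suppose the map is injective on a space $\mathcal V$ of larger finite dimension. Using a basis of $\mathcal V$, choose $(w_n,v_n)$ linearly in $u\in\mathcal V$ so that the loss tends to zero uniformly on the unit sphere.

For each $n$ there is a unit vector $u_n$ for which all derivatives of $(w_n,v_n)$ of order below $N$ vanish at both ends of $I$. The triple $(0,\mathbf 1_Iw_n,\mathbf 1_Iv_n)$ then lies in $H^N$, and its loss is at most that of $(u_n,w_n,v_n)$. The faithfulness inequality extends to $H^N$ by density. It gives both $w_n\to0$ and $w_n-Ku_n\to0$ in $L^2(I)$. Hence $Ku_n\to0$ in $L^2(I)$, contradicting injectivity. ∎

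**Corollary 5.4.** *Let $K$ be $D_t^\alpha$ or $\mathcal I_t^\alpha$ with $0<\alpha<1$, or convolution with a Gaussian.*

1. *If $d=1$, no linear local loss is faithful to $K$.*
2. *In any dimension, no faithful linear local loss has $C^\infty$ coefficients on a nonempty open subset of $\Omega$. No faithful nonlinear loss satisfies Theorem 5.2(ii) on such a subset.*
3. *If $d\ge2$ and $m\ge5$ are fixed, the least order of a faithful linear local loss with $C^r$ coefficients lies between two positive constant multiples of $r$, for all $r\ge2$.*

*Proof.* For positive time lag $\tau$, the fractional kernels are nonzero multiples of $\tau^\gamma$, where $\gamma$ is a negative noninteger. Suppose (8) holds at $(\bar x,\bar t)$, and write $A=\sum_\nu\partial_x^\nu A_\nu(\partial_t)$. Test with $\phi(x)\psi(t)$, where $\psi$ is supported in $(0,\bar t)$ and $\phi$ has an arbitrary jet at $\bar x$. This gives $A_\nu(\partial_\tau)\tau^\gamma=0$ on $(0,\bar t)$ for every $\nu$. The derivatives of $\tau^\gamma$ are linearly independent on every interval, so $A=0$.

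Similarly, the derivatives of a Gaussian are linearly independent on every open set. So (8) fails everywhere for all these operators. Theorem 5.2 now gives part 2 and the lower bound in part 3. Theorem 4.4 gives the upper bound.

For part 1, fix an interior point of $I$. The same linear independence shows that the derivatives of $Ku$ there are independent functionals of $u\in C_c^\infty(\Omega\setminus I)$. The rank in Theorem 5.3 is therefore infinite. ∎

## 6. Proposed Methodology

Define the ideal N-QPINN loss for (1), with all integrals evaluated exactly, by
$$\mathcal L_{\rm N}(u)=\|\mathscr Lu+K[u]-f\|_{L^2(\Omega)}^2+\mathcal L_{\rm BC}+\mathcal L_{\rm IC}.$$

**Theorem 6.1 (A-QPINN for general IDEs and FIPDEs).** *Let $d\ge2$.*

*(a) For each $r\ge3$ there is a loss $\mathcal L_{\rm A}$, consisting of $\mathcal L_{\rm BC}+\mathcal L_{\rm IC}$ and a local loss with $C^r$ coefficients and five auxiliary functions, such that*
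$$\min_{v\in C^2}\mathcal L_{\rm A}(u,v)=\mathcal L_{\rm N}(u)\qquad\text{for every smooth }u.$$
*For each such $u$ and each $n\ge3^d$, some $n$-qubit QNN has outputs $v_\theta$ with*
$$0\le\mathcal L_{\rm A}(u,v_\theta)-\mathcal L_{\rm N}(u)\le C(u)\,n^{-2(r-2)/d}.$$

*(b) If (1) has $e$ equations, there is also such a loss with bounded measurable coefficients and $3d-2+e$ auxiliary functions, in which only $\mathscr Lu$ and the given side conditions contain derivatives of order above one. Its infimum over auxiliary QNN outputs equals $\mathcal L_{\rm N}(u)$.*

*Proof.* Write $K[u]=\widetilde K(u,\mathcal N(u))$ with $\widetilde K$ linear.

(a) Apply Theorem 4.4 to
$$\mathcal A(u,z,z_0)=\mathscr Lu+\widetilde K(u,z)-f\int_{\mathbb T^d} z_0,$$
and substitute $U=(u,\mathcal N(u),1)$. This proves the identity.

Truncating the minimizer at degree $\nu$ changes it by at most $C(u)\nu^{2-r}$ in $\mathcal B^2$. The loss (4) is quadratic and of order two in the auxiliary functions, so its excess over the minimum is at most $C(u)\nu^{4-2r}$. By Section 3.3, the truncations are outputs of a QNN with $(2\nu+1)^d$ qubits.

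(b) We check that $\widetilde K:H^1\to L^2(\Omega)$ is compact. For $\mathcal K$ and the fractional integrals this follows from Rellich's theorem. For $D_t^\alpha$, approximate $t^{-\alpha}$ in $L^1(0,T)$ by smooth functions $k$. By Young's inequality, this approximates the operator in norm. Each map
$$u\mapsto k*\partial_tu=k(0)u-k(t)u(\cdot,0)+k'*u$$
is compact, by Rellich's theorem and compactness of the trace.

Let $\mathcal L_{\rm Aux}$ be the loss given by Theorem 4.6 for $\mathcal A(u,z,w)=w|_\Omega-\widetilde K(u,z)$, evaluated at $z=\mathcal N(u)$. Put
$$\mathcal L_{\rm A}=2\|\mathscr Lu+w-f\|_{L^2(\Omega)}^2+2\mathcal L_{\rm Aux}+\mathcal L_{\rm BC}+\mathcal L_{\rm IC}.$$
The claim follows from the density of trigonometric polynomials in $H^1$ and in $L^2$, together with the identity
$$\inf_w\big(2\|a+w\|^2+2\|w-b\|^2\big)=\|a+b\|^2 .\qquad∎$$

**Remark 6.2.** The benchmark of [4] for which the auxiliary method was considered unavailable is
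$$D_t^{0.7}u+D_t^{0.4}u-u_{xx}+\mathcal I_t^{0.2}u-u^2=f .$$
Here $d=2$, and either part of Theorem 6.1 uses five auxiliary outputs. Since $\mathcal L_{\rm A}\ge\mathcal L_{\rm N}$, every bound on the solution error in terms of the ideal residual also holds in terms of the local loss.

**Remark 6.3.** These are representation theorems, and they apply equally to classical networks. The coefficients depend on the equation and must be computed before training. The construction in part (a) has high order, and the one in part (b) has rough coefficients. We make no claim about conditioning, training time or quantum speedup.

## 7. Conclusion

In at least two variables, any linear nonlocal residual is exactly the minimum of a local functional over five auxiliary functions. For operators compact on $H^1$, first derivatives suffice. The auxiliary-function method therefore extends to all the nonlinear IDE and FIPDE models of [4] in two or more variables.

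The belief that fractional operators have no finite local formulation is correct for stable linear formulations in one variable, and for stable infinitely smooth formulations in any number of variables. It fails at every finite smoothness once a second variable is present. It remains open what the least number of auxiliary functions is, and whether well-conditioned formulations of low order exist.
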